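# The Limits of Dynamic Inversion with Learned Feedback in Deep Feedback Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Feedback Control (DFC) assigns credit by letting a controller drive a network to its target, and it learns the controller's feedback weights from noise. However, the theory of the first process needs a vanishing controller leak, and the second has been analyzed only for one input at a time. Here, we ask whether one controller can do both on a dataset. We compute the averaged feedback dynamics exactly and show that an integral controller cannot. The plasticity rule weakens the feedback until at least a fraction $S^2$ of the output error remains, where $S$ is the mean sine of the principal angles between the feedback weights and the network Jacobians. The bound is sharp, holds for any number of outputs, and does not depend on the leak, the noise correlation time or the weight decay. If plasticity is high-pass filtered, it applies to the error within the filter's time window. Proportional control can escape it only above a gain threshold, and on some networks no gain suffices. Finally, we give a local variant of the rule that converges at zero leak and keeps the loop stable for every input throughout learning.

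## 1 Introduction

Feedback control offers a way to assign credit without a separate backward pass. Building on dynamic inversion [4], Meulemans et al. [1] introduced DFC, in which a controller acts on all neurons through a feedback matrix $Q$ until the output reaches a target. The resulting updates are minimum norm or Gauss-Newton updates if $Q$ is aligned with the network Jacobian and the controller leak $\alpha$ tends to zero.

DFC learns $Q$ with a noise-driven anti-Hebbian rule inspired by weight mirrors [5]. For one fixed input and a large leak, this rule approximately aligns $Q$ with the Jacobian [1, Theorem 6]. Single-phase schemes run it together with forward learning, so that one controller serves both purposes [1, App. C.3; 2], and related rules have been developed for recurrent networks [3]. However, their guarantees again concern one input [2, Theorem 3; 3, Proposition S10]. For many inputs, [1] and [2] suggest that $Q$ aligns with an average of the single-input solutions. Recent control-based methods avoid the issue by computing the feedback from the Jacobian [6, 7].

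Another line of work studies the direction of learned feedback in nonlinear networks when that feedback does not act on the neurons [8, 9]. In a closed loop, its strength matters as well. A small leak brings the output to its target only if $Q$ stays large compared to $\alpha$, and the size of $Q$ is set by the plasticity rule.

Here, we ask how much of the output error learned feedback can remove. We show that the rule converts misalignment into residual error, at a rate that lowering the leak cannot improve (Section 3). The effect is absent for a single input. We then examine when proportional control helps (Section 4), give a local rule that needs no leak (Section 5), and solve a family of examples that attains the bounds (Section 6).

## 2 Feedback learning on many inputs

### 2.1 Network and controller dynamics

Consider a network with $N$ neurons and $n$ outputs. Inputs $x$ are drawn from a finite set with probabilities $p_x>0$. The Jacobian of the output with respect to all neuron potentials is $J_x\in\mathbb R^{n\times N}$, assumed to have rank $n$. As in the feedback learning theory of [1, 2], we linearize the network and take the neurons to be instantaneous. In units of the controller time constant,

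$$
e=\delta-J_x(Qu+\epsilon),\qquad u=u^{\rm int}+ke,\qquad \dot u^{\rm int}=e-\alpha u^{\rm int}. \tag{1}
$$

Here, $\delta$ is the output error without control, $e$ the control error, $u$ the control signal, $k\ge0$ the proportional gain and $\alpha\geq0$ the leak. The noise $\epsilon$ is an Ornstein-Uhlenbeck process with $\mathbb E[\epsilon(t)\epsilon(t')^T]=e^{-\kappa|t-t'|}I$. We write

$$G_x=(I+kJ_xQ)^{-1}J_xQ,$$

which equals $J_xQ$ for integral control ($k=0$).

**Condition 1 (alignment).** For every $x$, the column space of $Q$ and the row space of $J_x$ coincide.

**Condition 2 (stability).** For every $x$, all eigenvalues of $I+kJ_xQ$ and of $\alpha I+G_x$ have positive real part.

For $k=0$, these are Conditions 2 and 3 of [1], imposed on all inputs. We call $Q$ *stabilizing* if it satisfies Condition 2.

### 2.2 Feedback weight updates

The rule multiplies the potential $Qu+\epsilon$ of the feedback compartment by a high-pass filtered control signal $u_{\rm hp}$. For slow plasticity, it reads

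$$
\dot Q=-\mathbb E\big[(Qu+\epsilon)\,u_{\rm hp}^T\big]-\beta Q,\qquad \beta\ge0. \tag{2}
$$

The expectation is over $x$ and the stationary law of (1). The noise amplitude and the learning rate are absorbed into $\beta$ and the unit of learning time.

The filter is $H(s)=s/(s+f)$ with $0\le f<\kappa$, and $f=0$ means that only the mean of $u$ is removed. The case $f=0$ covers the sleep phase of [1] and its single-phase version. The case $f>0$ is the rule of [2] for instantaneous neurons. We study (2) without further approximation. An *equilibrium* is a stabilizing $Q$ with $\dot Q=0$.

### 2.3 Misalignment and residual error

Let $Y_x$ have orthonormal columns spanning the row space of $J_x$, and let $\Pi_Q$ project orthogonally onto the column space of $Q$. The eigenvalues of $Y_x^T\Pi_QY_x$ are $\cos^2\theta_j(x)$, where $\theta_1(x),\dots,\theta_n(x)$ are the principal angles. We measure the violation of Condition 1 by

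$$
S(Q)=\frac1n\,\mathbb E_x\sum_{j=1}^n\sin\theta_j(x),\qquad S_0=\min_Q S(Q).
$$

By compactness of the Grassmannian, $S_0>0$ unless all row spaces coincide. If the output layer is linear, the last $n$ columns of $J_x$ form the identity, so $S_0>0$ as soon as two inputs have different Jacobians.

Next, run (1) without noise from $u^{\rm int}=0$. A Laplace transform gives

$$\int_0^\infty\rho e^{-\rho t}e(t)\,dt=(\alpha+\rho)\big((\alpha+\rho)I+G_x\big)^{-1}e(0).$$

We therefore define the *residual* over a time window $1/\rho$ as

$$
R_\rho(Q)=\frac1n\,\mathbb E_x\operatorname{tr}\Big[(\alpha+\rho)\big((\alpha+\rho)I+G_x\big)^{-1}\Big].
$$

In particular, $R_0$ is the fraction of the error left at steady state, averaged over inputs and error directions. Exact dynamic inversion requires $R_0=0$. Throughout, $\|\cdot\|$ is the Frobenius norm.

## 3 Learning theory

We first evaluate the right-hand side of (2) (Section 3.1). We then bound the residual (Section 3.2) and consider three modifications of the protocol (Section 3.3). The proofs are in App. A.

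### 3.1 The feedback rule balances two terms

Define

$$
C(s)=k+\frac1{s+\alpha},\qquad U_x(s)=\big(C(s)^{-1}I+J_xQ\big)^{-1}J_x,\qquad T_x(s)=QU_x(s).
$$

Let $h=H(\kappa)\in(\frac12,1]$, and let $d\mu=\frac{\kappa\,d\omega}{\pi(\kappa^2+\omega^2)}$ be the spectral measure of the noise. Integrands are evaluated at $s=i\omega$.

**Lemma 1.** *At every stabilizing $Q$,*

$$
\dot Q=\mathbb E_x\Big[h\,U_x(\kappa)^T-Q\int\bar H\,U_xU_x^*\,d\mu\Big]-\beta Q, \tag{3}
$$

*and $U_x(\kappa)^T=\nabla_Q\log\det(I+C(\kappa)J_xQ)$. Furthermore,*

$$
\frac12\frac{d}{dt}\|Q\|^2=-\mathbb E_xD_x-\beta\|Q\|^2,\qquad 
D_x=\int|H|^2\|T_x\|^2d\mu-h\operatorname{tr}T_x(\kappa). \tag{4}
$$

The first term of (3) comes from the noise and carries information about the Jacobians. The second comes from the controller's own input to the compartment and weakens the feedback.

For intuition, note that (2) is a leaky least-mean-squares noise canceller [10], and that such cancellers are limited by the coherence of their signals [10, 11]. Take one output and unit vectors $J$ and $Q$ at an angle $\theta$. The controller observes the noise along $J$ but acts along $Q$. Regressing one component on the other costs a factor $\cos\theta$, and returning to the output costs another. This suggests that the learned loop removes a fraction $\cos^2\theta$ of the error.

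### 3.2 Learned feedback leaves a fixed fraction of the error

The main theorem makes this precise for the dynamical loop, in which the matrices $J_xQ$ may be non-normal and have complex eigenvalues.

**Theorem 2.** *Let $k=0$. Take $\rho\in[f,\kappa]$ with $\alpha+\rho>0$, and put $\nu=(\kappa-\rho)/(\alpha+\rho)$. At every stabilizing $Q$,*

$$
\frac12\frac{d}{dt}\|Q\|^2\le-\,nh\,\frac{S(Q)^2-R_\rho(Q)}{1+\nu R_\rho(Q)}-\beta\|Q\|^2. \tag{5}
$$

*Hence, every equilibrium satisfies*

$$
R_\rho(Q)\ \ge\ S(Q)^2\ \ge\ S_0^2. \tag{6}
$$

*Every solution that remains stabilizing for all time satisfies*

$$\liminf_{t\to\infty}\frac1t\int_0^tR_\rho(Q(t'))\,dt'\ge S_0^2.$$

For $f=0$, we can take $\rho=0$. The steady-state residual is then at least $S_0^2$ for every positive leak, however small. Thus, the limit $\alpha\to0$ does not yield dynamic inversion when $Q$ is learned with the same controller. Pre-training cannot prevent this in the long run, since the last statement allows any initial weights.

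For $f>0$, we can take $\rho=f$. The target may now be reached eventually, but a fraction $S_0^2$ of the error remains within the filter's own time window. Making the filter much slower than the controller, as assumed in [2], therefore slows down the learned loop with it.

Inequality (5) is pointwise, so it also holds while forward learning changes the Jacobians. Independent noise in other compartments only increases $D_x$ and preserves the bound.

### 3.3 The bound persists under changes of protocol

**Corollary 3.** *Let $k=f=0$.*

*(a) No leak. If $\alpha=0$ and $S_0>0$, there is no equilibrium. No solution stays in a compact set of stabilizing matrices.*

*(b) Finite presentations. Let $Q$ be learned with $\delta=0$, while at the times of a rate-$r$ Poisson process a new input is drawn and $u$ is reset to zero. Then every equilibrium satisfies $R_r(Q)\ge S(Q)^2$.*

*(c) Frozen output feedback. Let the output layer be linear and noise-free, with its feedback fixed to the identity [1, App. F.2]. Suppose that the hidden-layer Jacobians have rank $n$, and compute $S$ from them and the hidden-layer feedback. At every equilibrium, the hidden layers remove on average at most a fraction $1-S^2$ of the error at steady state.*

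In (b), $R_r$ is the mean fraction of an error that remains when a presentation ends. Longer presentations do not lower its bound. In (c), the target can be reached, but at least a fraction $S^2$ of the correction then falls on the output layer alone.

## 4 Stability without a leak

Simulations of DFC usually include proportional control. We now ask whether it permits an equilibrium at $\alpha=0$ (proofs in App. B).

**Theorem 4.** *Let $k\geq0$, let $Q$ be an equilibrium, and put $\theta_{\min}=\min_{x,j}\theta_j(x)$. For all $\rho\in[f,\kappa]$,*

$$R_\rho(Q)\ge1-(1+k\kappa)\cos^2\theta_{\min}.$$

*In particular, an equilibrium with $\alpha=f=0$ requires $k\kappa\ge\tan^2\theta_{\min}$.*

Section 6 shows that this threshold is exact for a family of networks. Above it, the controller can reach the target, but its speed remains limited.

**Proposition 5.** *Every equilibrium satisfies*

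$$h\,\mathbb E_x|\operatorname{tr}T_x(\kappa)|\le\mathbb E_x\sum_j\cos^2\theta_j(x).$$

The quantity $\frac1n\operatorname{tr}T_x(\kappa)$ is the fraction of $\delta$ removed within one noise correlation time. For one output, the first term of (3) weights input $x$ by $1-\operatorname{tr}T_x(\kappa)$. When the angles are large, Proposition 5 therefore keeps the rule from favoring poorly controlled inputs. This can make it fail for every choice of parameters.

**Proposition 6.** *There is a network with two hidden layers, a smooth nondecreasing nonlinearity, one linear output and 100 equally likely inputs with the following property. For all $k,\alpha,\kappa,f,\beta$, every equilibrium has $J_xQ<0$ on at least 25 inputs.*

On these inputs, the controller moves the output away from the target. At $\alpha=0$ there is no equilibrium, although feedback to the output neuron alone would stabilize every input. Learning with a large leak and then removing it also gives an unstable loop. Hence, the stability conclusion of [1, Theorem 6] does not extend from one input to a dataset.

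## 5 Learning the feedback weights without a leak

Lemma 1 suggests removing $Qu$ from the postsynaptic signal. If the noise enters the central compartment, it is locally available as the difference $v-v^{\rm ff}-v^{\rm fb}$ of the three compartment potentials in [1]. Correlating injected noise with the output is an established idea [5; 1, App. C.1.1; 3, Section S6.3.1]. In a closed loop, it becomes gradient ascent on a log-determinant, as in local infomax learning [13].

With several outputs, one determinant does not prevent oscillatory instability. We therefore use noise with several timescales. For $0<\eta<1$, let $\epsilon$ be a sum of $n$ independent unit-variance Ornstein-Uhlenbeck processes with rates $\kappa_m=\eta^{2m-1}$, $m=1,\dots,n$. Put $\Lambda=\operatorname{diag}(1,\eta^2,\dots,\eta^{2n-2})$, and consider

$$
\dot Q=-\mathbb E[\epsilon u^T]-Q\Lambda^{-2},\qquad k=\alpha=0. \tag{7}
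$$

The decay of a synapse depends only on its presynaptic unit. No filter is needed, because the mean of $u$ is uncorrelated with $\epsilon$. On the stabilizing set, (7) is gradient ascent on

$$
\Psi(Q)=\sum_{m=1}^n\mathbb E_x\log\det(\kappa_mI+J_xQ)-\tfrac12\|Q\Lambda^{-1}\|^2.
$$

To describe its limit, let $\theta^{(m)}_j(x)$ be the principal angles between the spans of the first $m$ rows of $J_x$ and the first $m$ columns of a matrix $V$. Define the alignment score

$$\mathcal A(V)=\sum_{m=1}^n\mathbb E_x\sum_{j=1}^m\log\cos\theta_j^{(m)}(x).$$

**Theorem 7.** *Take any network with a linear output layer and any finite dataset. Start (7) with feedback $\Lambda$ to the output layer and none to the hidden layers. For all sufficiently small $\eta$:*

*(i) The solution exists for all time. For every $t$ and $x$, the matrix $J_xQ(t)$ has $n$ distinct positive eigenvalues. In particular, $R_0=0$ throughout learning.*

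*(ii) The solution converges to a critical point $Q_\eta$ of $\Psi$. If any matrix satisfies Condition 1, then $Q_\eta$ does.*

*(iii) As $\eta\to0$, the matrices $Q_\eta\Lambda^{-1}$ stay bounded. Each of their limit points has orthogonal columns and is a critical point of $\mathcal A$.*

In the proof (App. C), each noise timescale keeps one leading principal minor of $J_xQ$ positive. The graded columns then turn positive minors into positive eigenvalues, an idea due to Fisher and Fuller [12]. For one output, the result is quantitative. Write $\bar J=\mathbb E_xJ_x$.

**Proposition 8.** *In Theorem 7, let $n=1$. If $\eta<\min_xp_x/(2+\|\bar J\|)$, the solution remains stabilizing and converges exponentially. As $\eta\to0$, its limit tends to the unique unit vector that maximizes $\mathbb E_x\log\cos\theta(x)$ among stabilizing unit vectors.*

This vector is the Nash bargaining direction used to combine task gradients in multi-task learning [14], with the inputs as players. The closed loop finds it with a local rule.

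## 6 Solvable examples

Suppose that, for some $\gamma>0$ and $\theta\in[0,\pi/2)$ and all $x$,

$$J_xJ_x^T=\gamma I,\qquad J_x\bar J^T=\gamma\cos^2\theta\,I. \tag{8}$$

On the ray $Q=b\bar J^T/(\gamma\cos^2\theta)$, $b>0$, we have $J_xQ=bI$, and all principal angles equal $\theta$.

**Proposition 9.** *Under (8), the vector field (2) is tangent to this ray.*

*(a) For $k=0$,*

$$\dot b=\frac{\gamma h}{\kappa+\alpha+b}\Big(\cos^2\theta-\frac b{\alpha+f+b}\Big)-\beta b.$$

*If $\beta=0$, $\theta>0$ and $\alpha+f>0$, then $b\to(\alpha+f)\cot^2\theta$ and $R_f\to\sin^2\theta=S^2$.*

*(b) For $\alpha=f=0$ and $\theta>0$, the ray contains an equilibrium if and only if $k\kappa>\tan^2\theta$. That equilibrium attracts the whole ray. If $k\kappa<\tan^2\theta$, the weights reach zero in finite time.*

Thus, the bound $R_\rho\geq S^2$ and the threshold of Theorem 4 are sharp (proof in App. D). Part (a) also explains why a single-input analysis misses the effect. For $\theta=f=0$ and $\beta>0$, the equilibrium has $b\sim\sqrt{\gamma\alpha/(\beta\kappa)}$, so $R_0\to0$ as $\alpha\to0$. For any $\theta>0$, it has $b\le\alpha\cot^2\theta$ instead.

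To realize (8), fix a smooth nondecreasing $\phi$ with

$$\phi(0)=0,\quad\phi'(0)=1,\quad\phi(\pm1)=\pm1,\quad\phi'(\pm1)=0. \tag{9}$$

Take $d$ hidden units, identity input weights, and one linear output with unit weights. Draw $x$ uniformly from the vectors in $\{0,1\}^d$ with $\xi d$ zeros. Then $J_x=(\mathbf 1^T-x^T,\,1)$ satisfies (8) with

$$\cos^2\theta=\frac{1+\xi^2d}{1+\xi d}\longrightarrow\xi\quad\text{as } d\to\infty.$$

If a tenth of the units in a wide layer are unsaturated for each input, the integral controller learned on this ray with $f=\beta=0$ removes about a tenth of the error at every leak. Disjoint copies give examples for any $n$.

## 7 Discussion

In DFC, the direction and the strength of learned feedback are linked. Since one matrix cannot align with every Jacobian, the anti-Hebbian rule lowers the loop gain until the controller leaves a matching share of the error. This gives a role to choices that the single-input theory treats as incidental: separate leaks for the two phases, proportional control, and a finite filter time. Each can restore inversion at steady state, but none does so on every network. Changing the plasticity rule can.

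**Limitations and future work.** We take the linearized, averaged equation (2) as the model, do not prove an averaging theorem, and report no simulations. The experiments of [1, 2] use finite neuronal time constants and several of the choices above, so Theorem 2 does not contradict them. Proposition 5 extends to slow neurons (App. B.2), but we have not extended the steady-state bound. For $n>1$, Theorem 7 is an existence result: it needs widely separated timescales and guarantees only a critical point. Whether a local rule can give the same stability guarantee with comparable timescales remains open.

# Supplementary Material

## A Proofs for Section 3: Learning theory

### A.1 Proof of Lemma 1

We use two standard facts about proper rational matrices whose poles lie in the open left half-plane. For real filters $F_1,F_2$,

$$\mathbb E[(F_1\epsilon)(F_2\epsilon)^T]=\int F_1F_2^*\,d\mu.$$

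For real or complex coefficients, Poisson's formula gives $\int F\,d\mu=F(\kappa)$.

The fluctuating part of $u$ satisfies $u=-CJ_x(Qu+\epsilon)$, so it equals $-U_x\epsilon$. With $\lambda(s)=1+k(s+\alpha)$,

$$
U_x(s)=\lambda(s)\big((s+\alpha)I+G_x\big)^{-1}(I+kJ_xQ)^{-1}J_x. \tag{10}
$$

This is proper, and it is stable by Condition 2. Since $u_{\rm hp}$ has mean zero, the mean of $u$ does not contribute to (2). Given $x$, we obtain

$$-\mathbb E[\epsilon u_{\rm hp}^T]=\int(HU_x)^*d\mu=hU_x(\kappa)^T,\qquad \mathbb E[uu_{\rm hp}^T]=\int\bar HU_xU_x^*\,d\mu,$$

which proves (3). The gradient identity is Jacobi's formula. For (4), take the inner product of (3) with $Q$ and use $\operatorname{Re}H(i\omega)=|H(i\omega)|^2$. ∎

### A.2 Reduction to scalar modes

Fix $\rho\in[f,\kappa]$ with $\ell:=\alpha+\rho>0$, and let $\nu=(\kappa-\rho)/\ell$.

**Lemma S1.** *Let $g\in\mathbb C$ be such that $a=\alpha+g$ has positive real part, and put $\sigma=\operatorname{Re}\frac{\ell}{\ell+g}>0$. Then*

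$$
\int\frac{|H|^2|g|^2}{|i\omega+a|^2}\,d\mu\ge h\,\frac{(1-\sigma)^2}{1+\nu\sigma},\qquad
\operatorname{Re}\frac g{\kappa+a}\le\frac{1-\sigma}{1+\nu\sigma}.
$$

*Proof.* Write $a=p+iy$, and set $F=f+p$, $P=\rho+p$ and $K=\kappa+p$. Then $0<p\le F\le P\le K$.

Let $\mu_r$ be the measure $\mu$ with $\kappa$ replaced by $r$. As $p/|i\omega+a|^2=\operatorname{Re}(i\omega+a)^{-1}$, Poisson's formula gives

$$\int|i\omega+a|^{-2}d\mu_r=p^{-1}\operatorname{Re}(r+a)^{-1}.$$

Partial fractions give $|H|^2\mu=\frac\kappa{\kappa^2-f^2}(\kappa\mu_\kappa-f\mu_f)$, with the last term absent if $f=0$. Therefore,

$$
\frac1h\int\frac{|H|^2\,d\mu}{|i\omega+a|^2}=\frac1p\operatorname{Re}\frac a{(\kappa+a)(f+a)}=\frac{KF+y^2(K+f)/p}{(K^2+y^2)(F^2+y^2)}. \tag{11}
$$

Since $(K+f)/p\ge K/F$, this is at least $K/(F(K^2+y^2))$. From $K\ge P$, we also have

$$\frac K{K^2+y^2}\ge\frac P{KP+y^2}. \tag{12}$$

As $P\ge F$, it follows that (11) is at least $1/(KP+y^2)$.

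Now $\sigma=\ell P/(P^2+y^2)$ and $\nu\ell=K-P$, so

$$1+\nu\sigma=\frac{KP+y^2}{P^2+y^2},\qquad |g|^2=(P^2+y^2)\Big|1-\frac\ell{\ell+g}\Big|^2\ge(P^2+y^2)(1-\sigma)^2.$$

This proves the first inequality. For the second, use (12) and $\kappa+\alpha=(1+\nu)\ell$:

$$
\operatorname{Re}\frac g{\kappa+a}=1-\frac{(1+\nu)\ell K}{K^2+y^2}\le1-\frac{(1+\nu)\sigma}{1+\nu\sigma}=\frac{1-\sigma}{1+\nu\sigma}.\qquad∎
$$

**Lemma S2.** *Fix an input and a stabilizing $Q$, and let $\Gamma=1+k\kappa$. There are numbers $\sigma_j>0$ and $0\le c_j\le\max_i\cos^2\theta_i$, for $j=1,\dots,n$, such that*

$$\sum_j\sigma_j=\operatorname{tr}\big[\ell(\ell I+G_x)^{-1}\big],\qquad\sum_j\sqrt{1-c_j}\ge\sum_j\sin\theta_j,$$

$$D_x\ge h\lambda(\kappa)\sum_j\frac{1-\Gamma c_j-\sigma_j}{1+\nu\sigma_j}. \tag{13}$$

*Proof.* We drop the index $x$. Write $(I+kJQ)^{-1}J=MY^T$ with $M$ invertible. Then $Y^TQ=M^{-1}G$, and (10) gives

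$$Y^TT(s)Y=\lambda(s)\,M^{-1}G\big((s+\alpha)I+G\big)^{-1}M.$$

By Schur's theorem, there is a unitary $O$ for which $O^*M^{-1}GMO$ is triangular. Its diagonal entries $g_j$ are the eigenvalues of $G$. The columns $z_j$ of $YO$ are orthonormal and independent of $s$, and

$$t_j(s):=z_j^*T(s)z_j=\frac{\lambda(s)g_j}{s+\alpha+g_j}.$$

Put $\sigma_j=\operatorname{Re}\frac\ell{\ell+g_j}$ and $c_j=z_j^*\Pi_Qz_j$. The trace identity and the range of $c_j$ are immediate.

The positive semidefinite matrix $X=O^*Y^T(I-\Pi_Q)YO$ has diagonal entries $1-c_j$ and eigenvalues $\sin^2\theta_j$. Summing $\sqrt{X_{jj}}\ge(X^{1/2})_{jj}$ gives the inequality for the sines.

Since $T=TYY^T$, we have $\operatorname{tr}T=\sum_jt_j$ and $\|T\|^2=\sum_j\|Tz_j\|^2$. Hence, $D=\sum_jd_j$ with

$$d_j=\int|H|^2\|Tz_j\|^2d\mu-h\operatorname{Re}t_j(\kappa).$$

Since $T=\Pi_QT$, the Cauchy-Schwarz inequality gives $|t_j|^2\le c_j\|Tz_j\|^2$.

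If $c_j=0$, then $g_j=0$ and $\sigma_j=1$. In this case $d_j\ge0$, while the $j$th term of (13) is zero.

If $c_j>0$, use $|\lambda(i\omega)|^2\ge(1+k\alpha)^2\ge\lambda(\kappa)/\Gamma$ and Lemma S1 to get

$$d_j\ge\frac{h\lambda(\kappa)}{1+\nu\sigma_j}\Big(\frac{(1-\sigma_j)^2}{\Gamma c_j}-(1-\sigma_j)\Big).$$

The inequality $z^2/c-z\ge z-c$, with $z=1-\sigma_j$ and $c=\Gamma c_j$, yields (13). ∎

### A.3 Proof of Theorem 2

For $k=0$, we have $\lambda=\Gamma=1$. The function

$$\psi(v,\sigma)=\frac{v^2}{1+\nu\sigma}-\frac\sigma{1+\nu\sigma}$$

is jointly convex on $v,\sigma\ge0$, being a quadratic-over-linear function minus a concave one. It increases in $v$ and strictly decreases in $\sigma$. Lemma S2 and Jensen's inequality over $(x,j)$ give

$$\mathbb E_xD_x\ge h\,\mathbb E_x\sum_j\psi\big(\sqrt{1-c_j},\sigma_j\big)\ge nh\,\psi(S,R_\rho).$$

Together with (4), this proves (5) and hence (6).

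Let $\bar R_t$ be the average of $R_\rho$ over $[0,t]$. Integrating (5) and applying Jensen's inequality in time gives

$$\psi(S_0,\bar R_t)\le\frac{\|Q(0)\|^2}{2nht}.$$

The function $\psi(S_0,\cdot)$ is strictly decreasing and vanishes at $S_0^2$, so $\liminf\bar R_t\ge S_0^2$. ∎

### A.4 Proof of Corollary 3

(a) Letting $\rho\downarrow0$ in (5) gives

$$\frac12\frac d{dt}\|Q\|^2\le-\frac{nS_0^2}{1+\frac\kappa n\mathbb E_x\operatorname{tr}(J_xQ)^{-1}}.$$

On a compact set of stabilizing matrices, the right-hand side is bounded above by a negative constant.

(b) Fix $x$, and let $A=\alpha I+J_xQ$. After a reset, the moments $X=\mathbb E[u\epsilon^T]$ and $\Sigma=\mathbb E[uu^T]$ start at zero and obey

$$\dot X=-(A+\kappa I)X-J_x,\qquad\dot\Sigma=-A\Sigma-\Sigma A^T-J_xX^T-XJ_x^T.$$

The time since the last reset is exponential with rate $r$ and independent of $x$. The moments averaged over this time therefore satisfy

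$$(A+(\kappa+r)I)X=-J_x,\qquad(A+\tfrac r2I)\Sigma+\Sigma(A+\tfrac r2I)^T=-J_xX^T-XJ_x^T.$$

These are the stationary equations without resets for leak $\alpha+r/2$ and noise rate $\kappa+r/2$. They determine the drift $-\mathbb E_x[X^T+Q\Sigma]-\beta Q$. Apply Theorem 2 to the shifted parameters with $\rho=r/2$. The resulting residual is $R_r$ for the original leak.

(c) Let $J_x$ and $Q$ now refer to the hidden layers. The controller obeys

$$\dot u=\delta-J_x(Qu+\epsilon)-(1+\alpha)u,$$

which is (1) with leak $1+\alpha$. At steady state, the hidden layers contribute $J_xQ((1+\alpha)I+J_xQ)^{-1}\delta$ to the output. The mean normalized trace of this map is $1-R_0\le1-S^2$. ∎

## B Proofs for Section 4: Stability without a leak

### B.1 Proof of Theorem 4

Let $\zeta=1-\Gamma\cos^2\theta_{\min}$. Since $R_\rho\ge0$, we may assume $\zeta>0$. If $\alpha+\rho>0$, then (4), (13) and Jensen's inequality give

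$$0\ge\mathbb E_xD_x\ge nh\lambda(\kappa)\,\psi(\sqrt\zeta,R_\rho).$$

Thus, $R_\rho\ge\zeta$. The case $\alpha=\rho=0$ follows by continuity. There, $R_0=0$, which forces $\Gamma\cos^2\theta_{\min}\ge1$. ∎

### B.2 Proof of Proposition 5

Put $Z_x=hT_x(\kappa)$ and $\Pi_x=Y_xY_x^T$. Poisson's formula and Jensen's inequality give $\|Z_x\|^2\le\int\|HT_x\|^2d\mu$. At an equilibrium, (4) then implies

$$\mathbb E_x\|Z_x\|^2\le\mathbb E_x|\operatorname{tr}Z_x|.$$

As $Z_x=\Pi_QZ_x\Pi_x$, we also have

$$2|\operatorname{tr}Z_x|=2|\langle Z_x,\Pi_Q\Pi_x\rangle|\le\|Z_x\|^2+\sum_j\cos^2\theta_j(x).$$

Averaging and combining the two inequalities proves the claim. ∎

The proof uses only (4) and the row and column spaces of $T_x(\kappa)$. It therefore applies to any internally stable loop with a linear controller and a stable network transfer matrix $P_x(s)$. The angles are then measured against the row space of $P_x(\kappa)$.

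### B.3 Proof of Proposition 6

*The network.* Take $\phi$ as in (9), and use the unit vectors $e_1,\dots,e_{100}$ as inputs. The first layer has 100 units with weight matrix $2I-\mathbf 1\mathbf 1^T$, whose potentials are always $\pm1$. It also has one extra unit with zero input weights.

As $2I-\mathbf 1\mathbf 1^T$ is invertible, we can choose weights such that input $j$ gives the 100 second-layer units the potentials $\mathbf 1-e_j$. The extra unit projects to second-layer unit $j$ with weight $w_j/10$, where $w_j=3$ for 75 indices and $w_j=-3$ for the other 25. All output weights equal 10. Omitting coordinates that always vanish,

$$J_j=(w_j,\;10e_j^T,\;1),\qquad\|J_j\|^2=110.$$

*The angles.* For a unit vector $q=(q_1,q_2,q_3)$ with the same blocks,

$$\big(\mathbb E_j(J_jq)^2\big)^{1/2}\le\sqrt{10}\,\|(q_1,q_3)\|+\|q_2\|\le\sqrt{11}.$$

Thus, $\mathbb E_j\cos^2\theta(j)\le1/10$ for every $Q$.

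*The equilibrium.* Put $b_j=J_jQ$ and

$$t_j=\operatorname{tr}T_j(\kappa)=\frac{C(\kappa)b_j}{1+C(\kappa)b_j}.$$

Proposition 5 gives $\mathbb E_j|t_j|\le1/5$. Since $U_j(\kappa)=C(\kappa)(1-t_j)J_j$, equation (3) gives $cQ=\mathbb E_j[(1-t_j)J_j^T]$ for some $c>0$.

Suppose that $w_i=-3$ and $b_i\ge0$. Then $t_i\ge0$, and

$$cb_i=\mathbb E_j[(1-t_j)(w_iw_j+1)]+(1-t_i)\le-\tfrac72+10\cdot\tfrac15+1<0,$$

a contradiction. ∎

For $\alpha>0$ and large $\beta$, an equilibrium near zero exists by the implicit function theorem, so the statement is not vacuous.

## C Proofs for Section 5: Learning the feedback weights without a leak

### C.1 Proof of Theorem 7

The noise components are independent. By App. A.1, component $m$ contributes $\mathbb E_xJ_x^T(\kappa_mI+J_xQ)^{-T}$ to (7). Hence, (7) equals $\nabla\Psi$ on the stabilizing set. We show that the gradient flow stays in a compact subset of this set.

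*Step 1: each timescale selects a minor.* Put $V=Q\Lambda^{-1}$ and $\kappa_0=\eta^{-1}$. Let $\Delta_m$ denote the $m$th leading principal minor, with $\Delta_0=1$. Expanding in principal minors,

$$\det(sI+J_xV\Lambda)=\sum_{\mathcal I\subseteq\{1,\dots,n\}}\det\big((J_xV)_{\mathcal I\mathcal I}\big)\,s^{n-|\mathcal I|}\prod_{j\in\mathcal I}\eta^{2j-2}.$$

At $|s|=\kappa_m$, an index $j$ contributes $\eta^{2j-2}$ if it lies in $\mathcal I$, and $\eta^{2m-1}$ otherwise. The largest weight, say $\omega_m$, belongs to $\mathcal I=\{1,\dots,m\}$. Every other weight is at most $\eta\omega_m$.

For $0\le m\le n$, define

$$\chi^\pm_{x,m}(V)=(\pm1)^{n-m}\omega_m^{-1}\det(\pm\kappa_mI+J_xV\Lambda).$$

Let $L=\max_x\|J_x\|$. The absolute values of the principal minors of $J_xV$ sum to at most $(1+L\|V\|)^n$, so

$$|\chi^\pm_{x,m}|\le(1+L\|V\|)^n,\qquad|\chi^\pm_{x,m}-\Delta_m(J_xV)|\le\eta(1+L\|V\|)^n. \tag{14}$$

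*Step 2: a compact invariant set.* Up to an additive constant, $\Psi$ equals

$$\tilde\Psi=\sum_{m=1}^n\mathbb E_x\log\chi^+_{x,m}-\tfrac12\|V\|^2.$$

Initially, $J_xV=I$. Thus, $\chi^+_{x,m}\ge1$ and $\tilde\Psi\ge-n/2$. Let $\mathcal K$ be the set on which $\chi^+_{x,m}>0$ for all $x$ and $m\geq1$, and $\tilde\Psi\ge-n/2$. On $\mathcal K$, (14) gives

$$-n/2\le n^2\log(1+L\|V\|)-\tfrac12\|V\|^2,$$

so $\|V\|\le B$ for a constant $B$ independent of $\eta$.

Each term $p_x\log\chi^+_{x,m}$ is then bounded above, while their sum is bounded below. Hence, $\chi^+_{x,m}\ge c$ on $\mathcal K$ for $m\geq1$, with $c\in(0,1]$ independent of $\eta$. It follows that $\mathcal K$ is compact. As $\tilde\Psi$ does not decrease, the gradient flow exists for all time and stays in $\mathcal K$.

*Step 3: stability.* Take $\eta(1+LB)^n\le c/3$. By (14), $\Delta_m(J_xV)\ge2c/3$ and $\chi^-_{x,m}\ge c/3$ on $\mathcal K$, for $0\le m\le n$. The polynomial $\det(sI+J_xQ)$ therefore has sign $(-1)^{n-m}$ at $s=-\kappa_m$. So $J_xQ$ has one eigenvalue in each of the $n$ intervals $(\kappa_m,\kappa_{m-1})$. This proves (i).

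*Step 4: convergence.* By Łojasiewicz's theorem, a gradient trajectory of a real analytic function that stays in a compact subset of its domain converges to a critical point [15]. At a critical point of $\Psi$, the columns of $Q$ lie in the sum of the row spaces of the $J_x$. By Step 3, $Q$ has rank $n$. If the row spaces coincide, Condition 1 follows. This proves (ii).

*Step 5: the limit.* The polynomials $\chi^+_{x,m}$ converge coefficientwise to $\Delta_m(J_xV)$ as $\eta\to0$. By the uniform bounds above, every limit point $V$ of $Q_\eta\Lambda^{-1}$ is a critical point of

$$\Psi_0(V)=\sum_m\mathbb E_x\log\Delta_m(J_xV)-\tfrac12\|V\|^2.$$

For upper triangular $Z$, we have $\Delta_m(J_xVZ)=\Delta_m(J_xV)\prod_{j\le m}Z_{jj}$. Differentiating $\Psi_0(VZ)$ at $Z=I$ gives $V^TV=\operatorname{diag}(n,n-1,\dots,1)$.

Finally,

$$\prod_{j\le m}\cos\theta_j^{(m)}(x)=\frac{\Delta_m(J_xV)}{\sqrt{\Delta_m(J_xJ_x^T)\,\Delta_m(V^TV)}}.$$

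At our $V$, the gradient of $\frac12\sum_m\log\Delta_m(V^TV)$ has $j$th column $(n-j+1)V_j/\|V_j\|^2=V_j$. Therefore, $\nabla\mathcal A=\nabla\Psi_0=0$, which proves (iii). ∎

### C.2 Proof of Proposition 8

Now $\Psi(Q)=\mathbb E_x\log(\eta+J_xQ)-\frac12\|Q\|^2$ is 1-strongly concave and has compact superlevel sets. Its gradient flow converges exponentially, and

$$\|\nabla\Psi(Q(t))\|\le e^{-t}\|\nabla\Psi(Q(0))\|\le1+\|\bar J\|.$$

Moreover, $\frac12\frac d{dt}\|Q\|^2\le1-\|Q\|^2$, so $\|Q\|\le1$. The output coordinate of $\nabla\Psi$ then gives $\mathbb E_x(\eta+J_xQ)^{-1}\le2+\|\bar J\|$. Hence,

$$J_xQ(t)\ge\frac{p_x}{2+\|\bar J\|}-\eta>0.$$

Any limit point $q$ of $Q_\eta$ is therefore stabilizing and solves $q=\mathbb E_x[J_x^T/(J_xq)]$. In particular, $\|q\|=1$. For any other stabilizing unit vector $q'$, Jensen's inequality gives

$$\mathbb E_x\log\frac{J_xq'}{J_xq}\le\log\mathbb E_x\frac{J_xq'}{J_xq}=\log(q^Tq')<0.$$

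Thus, $q$ is the unique maximizer, and $Q_\eta\to q$. ∎

## D Proof for Section 6: Solvable examples

On the ray, put $g=b/(1+kb)$ and $t(s)=\lambda(s)g/(s+\alpha+g)$. By (10), $U_x=t\,J_x/b$. Inserting this into (3) and using (8) shows that $\dot Q$ is a multiple of $\bar J^T$, with

$$\dot b=\frac\gamma b\Big(h\,t(\kappa)\cos^2\theta-\int|Ht|^2d\mu\Big)-\beta b.$$

(a) For $k=0$, equation (11) with $y=0$ gives

$$\int|Ht|^2d\mu=\frac{hb^2}{(\kappa+\alpha+b)(f+\alpha+b)}.$$

This yields the stated equation. For $\beta=0$, its right-hand side changes from positive to negative at $b=(\alpha+f)\cot^2\theta$. There, $R_f=(\alpha+f)/(\alpha+f+b)=\sin^2\theta$.

(b) For $\alpha=f=0$,

$$\int|t|^2d\mu=g^2\int\frac{1+k^2\omega^2}{\omega^2+g^2}\,d\mu=\frac{g(1+k^2\kappa g)}{\kappa+g}.$$

Therefore,

$$\big(\kappa+\Gamma b\big)\,\dot b=\gamma\Big(\Gamma\cos^2\theta-1-\frac{k^2\kappa b}{1+kb}\Big)-\beta b(\kappa+\Gamma b).$$

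The right-hand side is nonincreasing in $b$, strictly so if $k>0$, and negative for large $b$. Its value at $b=0$ has the sign of $k\kappa-\tan^2\theta$. It thus has a positive zero exactly when $k\kappa>\tan^2\theta$, and this zero attracts all $b>0$. If $k\kappa<\tan^2\theta$, then $\dot b$ is bounded above by a negative constant on $(0,b(0)]$, so $b$ reaches zero in finite time. ∎
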